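\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\textbf{An elementary proof of uniform in bandwidth consistency
for kernel type estimators}}\\[0.4cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract:} We give a short proof of the uniform in bandwidth theorem of
Dony, Einmahl and Mason, with its original hypotheses and rate. Two finite nets,
Markov's inequality and Hoeffding's bound for random signs take the place of
Talagrand's inequality and the moment bound for empirical processes.
\end{quote}

\section{Introduction}

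Consider an i.i.d.\ sample $X_1,X_2,\ldots$ from a bounded Lebesgue density on
$\R^d$, and the density estimator with kernel $K$ and bandwidth $0<h<1$,
$$
\widehat f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h^{1/d}}\Big).
$$
For regular kernels and suitable deterministic sequences $h=h_n$, Gin\'e and
Guillou \cite{GG} found the almost sure order of
$\|\widehat f_{n,h}-\E\widehat f_{n,h}\|_\infty$. A bandwidth selected from the
data calls for a bound that holds for many $h$ at once. Einmahl and Mason
\cite{EM05} supplied one: almost surely, uniformly in $c\log n/n\le h\le1$,
\begin{equation}\label{kde}
\|\widehat f_{n,h}-\E\widehat f_{n,h}\|_\infty
=O\bigg(\sqrt{\frac{|\log h|\vee\log\log n}{nh}}\bigg).
\end{equation}
With local polynomial regression in view, Dony, Einmahl and Mason
\cite[Theorem 2]{DEM} extended \eqref{kde} to sums of terms
$g((x-X_i)/h^{1/d},Y_i)$, where $g$ runs through a class of functions. This is the
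theorem that we reprove.

The proofs in \cite{EM05,DEM} cut the range of bandwidths into dyadic pieces. On
each piece they combine a maximal form of Talagrand's inequality \cite{Tal} with a
moment bound going back to \cite{EM00}. That bound rests in turn on chaining, on
an estimate for the empirical radius of the class, and on the
Hoffmann-J\o rgensen inequality. See \cite{MS} for a further generalization and
\cite[Section 8.4]{Sen} for a recent account of the method.

Elementary symmetrization arguments are known to work if $\log n$ is allowed in
place of $|\log h|\vee\log\log n$. Pollard \cite[Theorem II.37]{Pol} has a
classical result of this kind, and Portier \cite{Por} has recently obtained
explicit bounds for VC-subgraph classes that hold for all bandwidths. See also
\cite[Lemma 21]{LHJ}, where symmetrization gives a uniform Bernstein inequality
for fixed $n$. A bound with $\log n$ has the right order when $h\le n^{-\delta}$.
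It misses \eqref{kde} when $h$ decreases slowly, and for fixed $h$, where
\eqref{kde} is a law of the iterated logarithm.

The purpose of this note is to show that one additional net closes this gap. A net
of mesh $h/\log n$ has log-cardinality $O(|\log h|+\log\log n)$, which is just
what \eqref{kde} permits. The distance from a function to this net is then so
small that the remainder can be handled by a wasteful union bound over a second,
much finer net. Thus a chain with a single link suffices. We need no entropy
integral and no concentration inequality for suprema, and the maximum over $n$ is
taken care of by the symmetrization itself.

The other ideas in the proof are borrowed. The second sample and the random
exchanges come from Vapnik and Chervonenkis \cite{VC} and
\cite[Chapter II]{Pol}, and the first passage argument is that of Ottaviani's
inequality. Panchenko \cite[Theorem 3]{Pan} bounds each symmetrized sum in terms
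of its own empirical norm, as our Lemma does, but by full chaining. Controlling
that norm through the class of squares and a quadratic inequality is familiar from
proofs of moment bounds \cite{GK,VW}, where it is done in expectation with the
contraction principle. Here it is done for one function at a time.

Section 2 states the theorem and a maximal inequality that implies it, and
Section 3 proves both. Section 4, which the proofs do not depend on, returns to
local polynomial estimators. Definitions and two standard facts are in the
Appendix.

\section{General consistency results}

Let $(X,Y),(X_1,Y_1),\ldots$ be i.i.d.\ in $\R^d\times\R^r$, $d\ge1$, $r\ge0$,
with joint Lebesgue density $f$. For a class $\G$ of measurable real functions on
$\R^{d+r}$, put
$$
\F_\G=\{(s,t)\mapsto g(z-\lambda s,t):\ g\in\G,\ z\in\R^d,\ \lambda\ge1\}.
$$
The hypotheses of \cite{DEM} are the following (see the Appendix for the
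terminology).
\begin{itemize}
\item[(G.i)] $\kappa:=\sup_{g\in\G}\|g\|_\infty<\infty$.
\item[(G.ii)] $L:=\sup_{g\in\G}\int_{\R^{d+r}}g^2(x,y)\,dx\,dy<\infty$.
\item[(F.i)] There are $C_0,\nu_0>0$ with
$\mathcal N(\epsilon,\F_\G)\le C_0\epsilon^{-\nu_0}$ for $0<\epsilon<1$.
\item[(F.ii)] $\F_\G$ is pointwise measurable.
\end{itemize}
The estimators are
$$
g_{n,h}(x)=\frac1{nh}\sum_{i=1}^ng\Big(\frac{x-X_i}{h^{1/d}},Y_i\Big),
\qquad x\in\R^d.
$$

\begin{theo}[Dony, Einmahl and Mason]
If $f$ is bounded and (G.i), (G.ii), (F.i), (F.ii) hold, then for every $c>0$ and
$0<h_0<1$, with probability 1,
\begin{equation}\label{main}
\limsup_{n\to\infty}\ \sup_{\frac{c\log n}n\le h\le h_0}\ \sup_{g\in\G}
\frac{\sqrt{nh}\,\|g_{n,h}-\E g_{n,h}\|_\infty}{\sqrt{|\log h|\vee\log\log n}}
=:G(c)<\infty .
\end{equation}
Moreover, $G(c)$ is at most a constant depending only on
$c,\kappa,L\|f\|_\infty,C_0$ and $\nu_0$.
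\end{theo}

We shall deduce this from an inequality in which $h$ is merely a bound on a second
moment. Let $Z_1,Z_2,\ldots$ be i.i.d.\ with law $P$ on a measurable space, and
write
$$
P\varphi=\int\varphi\,dP,\qquad
S_n(\varphi)=\sum_{i=1}^n\big(\varphi(Z_i)-P\varphi\big).
$$
For a class $\F$ of measurable functions and a number $\nu>0$, consider the
condition
\begin{itemize}
\item[(E)] For each finitely supported probability measure $Q$ and each integer
$q\ge2$ there is a set $T_q$ of at most $q^\nu$ functions such that every
$\varphi\in\F$ is within $L_2(Q)$-distance $1/q$ of a member of $T_q$.
\end{itemize}

\begin{theo}
Let $\F$ be a pointwise measurable class of $[-1,1]$-valued functions satisfying
(E), and put $B=144(4\nu+6)$. Let $k\ge3$ be an integer and $N=2^k$. Outside an
event of probability at most $8/k^2$,
\begin{equation}\label{ineq}
|S_n(\varphi)|\le B\Big(\sqrt{Nh\log(k/h)}+\log(k/h)\Big)
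\end{equation}
for all $n\le N$, all $\varphi\in\F$ and all $h$ with $P\varphi^2<h<1$.
\end{theo}

\paragraph{Remark.}
Altering finitely many observations does not change the left side of
\eqref{main}. So whenever $G(c)$ is measurable, the zero-one law makes it almost
surely constant.

\section{Proofs of Theorems 1 and 2}

We start with Theorem 2. The conditions $P\varphi^2<h<1$ and the negation of
\eqref{ineq} are strict inequalities. By bounded convergence they persist when
$\varphi$ is replaced by a suitable member of the countable subclass given by
pointwise measurability, and $h$ by a nearby rational number. We may therefore
assume, until Theorem 2 is proved, that $\F$ is countable and that $h\in(0,1)$ is
rational. All events below are then measurable.

Let $Z_1',\ldots,Z_N'$ be an independent copy of $Z_1,\ldots,Z_N$, and set
$$
\Delta(\varphi)=\frac1{2\sqrt N}\sum_{i=1}^N\big(\varphi(Z_i)-\varphi(Z_i')\big),
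\qquad
\|\varphi\|^2=\frac1{2N}\sum_{i=1}^N\big(\varphi^2(Z_i)+\varphi^2(Z_i')\big).
$$
Put $a=\sqrt{4\nu+6}$ and $A=6a$, so that $B=4A^2$. Given $\varphi$ and $h$, we
abbreviate
$$
\sigma=\|\varphi\|\vee\sqrt h,\qquad \ell=\log(k/h)\ge1 .
$$

\begin{lemma}
With probability at least $1-2/k^2$, we have
$|\Delta(\varphi)|\le A\sigma\sqrt\ell$ for all $\varphi\in\F$ and all $h$.
\end{lemma}

\begin{proof}
Take independent uniform signs $\eps_1,\ldots,\eps_N$, independent of both
samples, and exchange $Z_i$ with $Z_i'$ whenever $\eps_i=-1$. This preserves
$\|\cdot\|$ and the joint law of the samples, and turns $\Delta$ into
$$
\Delta_\eps(\psi)=\frac1{2\sqrt N}\sum_{i=1}^N\eps_i\big(\psi(Z_i)-\psi(Z_i')\big).
$$
By Fubini's theorem it is enough to prove the claim for $\Delta_\eps$ with the
$2N$ points held fixed. The coefficients of the signs have sum of squares at most
$\|\psi\|^2$. Hence, by Inequality A.1 and Cauchy--Schwarz, every function $\psi$
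satisfies
\begin{equation}\label{signs}
\PP_\eps\{|\Delta_\eps(\psi)|>t\|\psi\|\}\le2e^{-t^2/2}\quad(t>0),
\qquad |\Delta_\eps(\psi)|\le\sqrt N\,\|\psi\| .
\end{equation}

Let $T_q$, $q\ge2$, be the nets given by (E) for the empirical measure of the $2N$
points. For an integer $q>k$, consider the inequalities
\begin{equation}\label{nets}
|\Delta_\eps(u)|\le a\|u\|\sqrt{\log q},\qquad
|\Delta_\eps(v-u)|\le a\|v-u\|\sqrt q,
\end{equation}
where $u\in T_q$ and $v\in T_{2^q}$. By \eqref{signs}, the probability that one of
them fails is at most
$$
2q^\nu q^{-(2\nu+3)}+2(q2^q)^\nu e^{-(2\nu+3)q}\le4q^{-3}.
$$
As $\sum_{q>k}4q^{-3}\le2/k^2$, with probability at least $1-2/k^2$ they hold for
every $q>k$.

Suppose that they do. Given $\varphi$ and $h$, let $q=\lceil k/h\rceil$. Then
$q>k$, $\log q\le2\ell$ and $q^{-1/2}\le\sigma$. Choose $u\in T_q$ with
$\|\varphi-u\|\le1/q$ and $v\in T_{2^q}$ with $\|\varphi-v\|\le2^{-q}$. We have
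$$
\|u\|\le2\sigma,\qquad \|v-u\|\le2/q,\qquad
\sqrt N\,\|\varphi-v\|\le2^{-q/2}\le q^{-1/2}.
$$
Write $\varphi=u+(v-u)+(\varphi-v)$. Applying \eqref{nets} to the first two terms
and the second bound in \eqref{signs} to the third, we get
\[
|\Delta_\eps(\varphi)|\le2a\sigma\sqrt{2\ell}+2aq^{-1/2}+q^{-1/2}
\le6a\sigma\sqrt\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 2]
The class $\{\varphi^2/2:\varphi\in\F\}$ also satisfies (E). Indeed, the members
$u$ of a net for $\F$ may be truncated to $[-1,1]$, and then
$|\varphi^2/2-u^2/2|\le|\varphi-u|$. Apply the Lemma to both classes. Since
$\|\varphi^2/2\|\le\|\varphi\|$, we obtain an event $\Omega_k$ of probability at
least $1-4/k^2$ on which, for all $\varphi\in\F$ and all $h$,
\begin{equation}\label{both}
|\Delta(\varphi)|\le A\sigma\sqrt\ell,\qquad
|\Delta(\varphi^2)|\le2A\sigma\sqrt\ell .
\end{equation}

Fix a triple $\tau=(n,\varphi,h)$ with $n\le N$ and $P\varphi^2<h$. We have the
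identities
\begin{equation}\label{ident}
S_n(\varphi)=2\sqrt N\,\Delta(\varphi)-R,\qquad
\|\varphi\|^2=V+\Delta(\varphi^2)/\sqrt N,
\end{equation}
where
$$
R=\sum_{i=n+1}^N\big(\varphi(Z_i)-P\varphi\big)
 -\sum_{i=1}^N\big(\varphi(Z_i')-P\varphi\big),\qquad
V=\frac1N\sum_{i=1}^N\varphi^2(Z_i').
$$
The event $U_\tau=\{R^2/N+V\le6h\}$ is independent of $Z_1,\ldots,Z_n$. Since
$\E R^2\le2Nh$ and $\E V\le h$, Markov's inequality gives $\PP(U_\tau)\ge1/2$.

On $\Omega_k\cap U_\tau$, the second parts of \eqref{both} and \eqref{ident} give
$\sigma^2\le6h+2A\sigma\sqrt{\ell/N}$. Dividing by $\sigma\ge\sqrt h$, we find
$\sigma\le6\sqrt h+2A\sqrt{\ell/N}$. The first parts now give
$$
|S_n(\varphi)|\le2A\sigma\sqrt{N\ell}+\sqrt{6Nh}
\le(12A+3)\sqrt{Nh\ell}+4A^2\ell .
$$
As $12A+3\le4A^2=B$, the triple $\tau$ satisfies \eqref{ineq} on
$\Omega_k\cap U_\tau$.

Order the triples first by $n$, and then by a fixed enumeration of the pairs
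$(\varphi,h)$. Every nonempty set of triples has a first element. Let $E_\tau$ be
the event that $\tau$ is the first triple to violate \eqref{ineq}. These events
are disjoint. Each $E_\tau$ is determined by $Z_1,\ldots,Z_n$, so it is
independent of $U_\tau$, and we have just shown that
$E_\tau\cap U_\tau\subset\Omega_k^c$. Therefore
\[
\PP\Big(\bigcup_\tau E_\tau\Big)\le2\sum_\tau\PP(E_\tau\cap U_\tau)
\le2\,\PP(\Omega_k^c)\le8/k^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 1]
Multiplying $\G$ by a positive constant affects neither (F.i) nor (F.ii), so we
may assume that $\kappa\le1$ and $L\|f\|_\infty<1$. Then $\F_\G$ satisfies (E)
with $\nu=\nu_0+\log_2(C_0\vee1)$. Take $Z_i=(X_i,Y_i)$. By Theorem 2 and the
Borel--Cantelli lemma, almost surely \eqref{ineq} holds on $\F_\G$ for all large
$k$.

For $g\in\G$, $x\in\R^d$ and $0<h<1$, the function
$\varphi(s,t)=g((x-s)/h^{1/d},t)$ belongs to $\F_\G$, and
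$$
S_n(\varphi)=nh\big(g_{n,h}(x)-\E g_{n,h}(x)\big),\qquad
P\varphi^2\le hL\|f\|_\infty<h .
$$
Choose $k$ with $2^{k-1}<n\le2^k=N$, and write $w=|\log h|\vee\log\log n$. For
large $n$ and all $c\log n/n\le h<1$ we have $k\le2\log n$ and $h\ge1/n$, whence
$$
\log(k/h)\le3w,\qquad w\le\log n\le nh/c .
$$
So \eqref{ineq} yields, almost surely for all large $n$ and all such $g,x,h$,
$$
|S_n(\varphi)|\le B\big(\sqrt{6nhw}+3w\big)
\le B\big(\sqrt6+3/\sqrt c\,\big)\sqrt{nhw}.
$$
Division by $\sqrt{nhw}$ gives \eqref{main}.
\end{proof}

\section{Application to local polynomial regression}

Section 4 of \cite{DEM} derives the consistency of local polynomial estimators
from Theorem 1 and a companion result quoted from \cite{EM05}. We show that
Theorem 2 alone is enough for this purpose.

Let $(X,Y),(X_1,Y_1),\ldots$ be i.i.d.\ in $\R^2$. Let $I$ be a compact interval
and $J$ its closed $\eta$-neighborhood, $\eta>0$. Assume that the density $f_X$
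and the regression function $m(x)=\E[Y\mid X=x]$ are continuous on $J$, and that
$f_X>0$ there. Let $K\ge0$ be bounded, with integral 1 and support in
$[-1/2,1/2]$. Assume that $\{K((x-\cdot)/h):x\in\R,\,h>0\}$ is pointwise
measurable and has polynomial covering numbers. The estimator
$\widehat m^{(p)}_{n,h}(x)$ is the value at $x$ of the polynomial $\pi$ of degree
at most $p$ that minimizes $\sum_{i\le n}(Y_i-\pi(X_i))^2K((x-X_i)/h)$. We allow
either of two conditions on $Y$:
\begin{itemize}
\item[(a)] $|Y|1\{X\in J\}\le M$ a.s.\ for some $M\ge1$. Then put $M_n=M$.
\item[(b)] $\sup_{x\in J}\E[|Y|^\beta\mid X=x]<\infty$ for some $\beta>2$. Then
put $M_n=n^{1/\beta}$.
\end{itemize}

\begin{coro}
If $a_n\le b_n\to0$ and $na_n/(M_n\log n)\to\infty$, then for every $p\ge0$,
$$
\sup_{a_n\le h\le b_n}\ \sup_{x\in I}\big|\widehat m^{(p)}_{n,h}(x)-m(x)\big|\to0
\quad\text{a.s.}
$$
\end{coro}

\begin{proof}
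All limits and bounds below are almost sure and uniform in $x\in I$ and
$a_n\le h\le b_n$. Put $H_j(u)=(-u)^jK(u)$, $\mu_j=\int H_j$ and
$$
\tilde r_j(x)=\frac1{nh}\sum_{i=1}^nY_iH_j\Big(\frac{x-X_i}h\Big),
$$
and define $\tilde f_j$ in the same way with 1 in place of $Y_i$. Let
$2^{k-1}<n\le2^k=N$ and $t^{(N)}=t1\{|t|\le M_N\}$. For large $n$ only indices
with $X_i\in J$ contribute to $\tilde r_j$, and $Y_i=Y_i^{(N)}$ for all such
$i\le N$. In case (b) this follows from the Borel--Cantelli lemma, since
$\E|Y|^\beta1\{X\in J\}<\infty$.

For a large constant $C$, the functions
$\varphi(s,t)=t^{(N)}H_j((x-s)/h)/(CM_N)$ satisfy $P\varphi^2<h/M_N^2$. By
Fact A.2 they lie in a class to which Theorem 2 applies. Its exponent $\nu$ does
not depend on $N$, because multiplication by $t^{(N)}/M_N$ does not increase
distances. Theorem 2, with $h/M_N^2$ in place of $h$, and the Borel--Cantelli
lemma give
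$$
\tilde r_j(x)-\frac1h\E\Big[Y^{(N)}H_j\Big(\frac{x-X}h\Big)\Big]
=O\bigg(\sqrt{\frac{\log n}{nh}}+\frac{M_n\log n}{nh}\bigg)\to0 .
$$
Replacing $Y^{(N)}$ by $Y$ changes the centering by $0$ in case (a) and by
$O(1/M_N)$ in case (b). It then becomes $\int H_j(u)(mf_X)(x-hu)\,du$. By uniform
continuity, $\tilde r_j\to\mu_jmf_X$. Taking $Y=1$ gives $\tilde f_j\to\mu_jf_X$.

The matrix $\Gamma=(\mu_{i+j})_{i,j=0}^p$ is positive definite, being the Gram
matrix of $1,-u,\ldots,(-u)^p$ in $L_2(K(u)du)$. So $(\tilde f_{i+j})_{i,j=0}^p$
is eventually invertible, and by the normal equations $\widehat m^{(p)}_{n,h}$ is
the first coordinate of $(\tilde f_{i+j})^{-1}(\tilde r_0,\ldots,\tilde r_p)^t$.
Since $(\mu_0,\ldots,\mu_p)^t$ is the first column of $\Gamma$, this vector tends
to $(m,0,\ldots,0)^t$.
\end{proof}

\section{Appendix}

A class $\F$ of measurable functions is \emph{pointwise measurable} if it has a
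countable subclass such that each member of $\F$ is the pointwise limit of a
sequence from that subclass. If $\F$ is bounded by the constant $\kappa>0$, then
$\mathcal N(\epsilon,\F)$ is the supremum, over probability measures $Q$, of the
least number of $L_2(Q)$-balls of radius $\epsilon\kappa$ that cover $\F$. The
class has \emph{polynomial covering numbers} if a bound of the form (F.i) holds.

The only exponential inequality used above is due to Hoeffding \cite{Hoe}.

\medskip\noindent\textbf{Inequality A.1.} \textit{If $\eps_1,\ldots,\eps_N$ are
independent uniform signs, $b\ge0$ and $\sum c_i^2\le b^2$, then
$\PP\{|\sum c_i\eps_i|>tb\}\le2e^{-t^2/2}$ for all $t>0$.}

\begin{proof}
We may take $b=1$. Then
$\E\exp(\pm t\sum c_i\eps_i)=\prod\cosh(tc_i)\le e^{t^2/2}$. Apply Markov's
inequality at level $e^{t^2}$.
\end{proof}

The next fact is needed only in Section 4.

\medskip\noindent\textbf{Fact A.2.} \textit{For $K$ as in Section 4 and each
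$j\ge0$, the functions $H_j((x-\cdot)/h)$, $x\in\R$, $h>0$, lie in a bounded,
pointwise measurable class with polynomial covering numbers.}

\begin{proof}
Write $H_j=\rho K$, where $\rho$ is continuous, equals $(-u)^j$ on $[-1/2,1/2]$,
and is constant on either side. Nolan and Pollard \cite[Lemma 22]{NP} showed that
$\{\rho((x-\cdot)/h):x\in\R,\,h>0\}$ has polynomial covering numbers whenever
$\rho$ has bounded variation. This class is pointwise measurable by continuity.
Both properties pass to the class of all products of members of two bounded
classes, since $|\varphi\psi-uv|\le|\varphi-u|+|\psi-v|$ for numbers in $[-1,1]$.
\end{proof}

\end{document}
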